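\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sadw}{\mathcal{S}_{\mathit{adw}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{A Generic Converse Lyapunov Theorem for Nonlinear Switched Systems with Average Dwell-Time}
\author{Claude}
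\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Della Rossa and Tanwani conjectured that a switched system which is uniformly globally asymptotically stable under average dwell-time $\tau$, for every chattering bound, admits the multiple Lyapunov functions of Hespanha and Morse for the same $\tau$. We prove this for an open and dense set of nonlinear systems, in every dimension and in every Whitney $C^r$ topology, $1\le r\le\infty$. The subsystems are assumed globally asymptotically stable with Hurwitz linearization, and the Lyapunov inequalities are assumed solvable outside some ball. The latter condition is necessary, and it holds for dissipative systems. For subsystems that are sums of a Hurwitz linear map and a bounded nonlinearity, we obtain the result without it. On the same open and dense sets, stability is decided by periodic signals. The main tool is a $C^\infty$ closing lemma that controls the number of switches. Two examples show that neither genericity nor the condition at infinity can be dropped in general.
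\end{abstract}

\section*{Introduction}

Switching among stable subsystems can produce instability, and the usual remedy is to limit how often switches occur. The \emph{average dwell-time} constraint of Hespanha and Morse~\cite{HM} allows at most $N_0+(t-s)/\tau$ switches in an interval $[s,t)$, where $N_0$ is called the chattering bound. Their stability test, extended in~\cite{LTL}, asks for one Lyapunov function per subsystem, with $\dot W_i\le-\lambda W_i$, $W_i\le\mu W_j$ and $\tau>\ln\mu/\lambda$. These inequalities involve neither $N_0$ nor the flows of the subsystems, and they lend themselves to computation~\cite{HT}. One would therefore like to know whether they are also necessary.

Converse theorems are available for arbitrary switching~\cite{MG} and for dwell-time signals~\cite{Wirth,DR}. For average dwell-time with one fixed $N_0$, the converse theorem for hybrid systems~\cite{CTG} gives a Lyapunov function that depends on $N_0$ and on an auxiliary timer. The work closest to ours is that of Della Rossa and Tanwani~\cite{DT}. They proved that the Hespanha--Morse test is equivalent to an explicit bound on the solutions, required for \emph{all} switching signals. They conjectured that this bound follows from stability under average dwell-time $\tau$ for every $N_0$.

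The hypothesis of this conjecture contains no uniformity in $N_0$, whereas the Lyapunov functions also control signals with longer and longer bursts of switches. To connect the two, we turn a recurrent trajectory with low switching frequency into a closed one. Closing is a delicate matter even for linear systems: stability under all periodic signals implies stability under arbitrary switching in dimension three~\cite{BM}, but not in dimension four~\cite{Morris}. The closing lemmas of Pugh~\cite{Pugh} and Ma\~n\'e~\cite{Mane} allow a perturbation of the system, and they are confined to the $C^1$ topology. In control theory, trajectories are closed by means of local controllability, see~\cite{CK} and, for linear systems with dwell-time,~\cite{BS}. This does not apply to extremal trajectories. Enlarging the set of velocities and then imitating the old trajectory by fast switching does not help either, because it destroys the average dwell-time.

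Our first result, Theorem~\ref{thm:closing}, is a closing lemma for switched systems in general position. It uses a perturbation that is small in $C^\infty$, and it loses arbitrarily little average dwell-time. From it we deduce our main result, Theorem~\ref{thm:main}. Consider systems whose subsystems are globally asymptotically stable with Hurwitz linearization, and which pass the Hespanha--Morse test outside some ball. For an open and dense set of them, \emph{either the test succeeds globally, or stability fails under a periodic signal with average dwell-time larger than $\tau$}. The conjecture thus holds on this set, with no loss in $\tau$. Theorem~\ref{thm:bounded} gives the same conclusion for Hurwitz linear subsystems with bounded nonlinearities, without assuming the test at infinity. For generic systems of this kind, and for generic dissipative systems, the test yields the exact minimal average dwell-time (Corollary~\ref{cor:thresholds}).

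Section~\ref{sec:class} sets up the systems and signals. Section~\ref{sec:review} recalls the stability notions, treats linear systems and gives the two examples. The closing lemma is proved in Section~\ref{sec:closing} and the converse theorem in Section~\ref{sec:main}. Section~\ref{sec:bounded} deals with bounded nonlinearities, and Section~\ref{sec:conclusions} lists open questions. A transversality argument is given in the Appendix.

\smallskip\noindent
\textbf{Notation:} We write $\R_+=[0,\infty)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The classes $\cK_\infty$ and $\mathcal{KL}$ are the usual ones. For a locally Lipschitz $W$, the upper right Dini derivative along a vector field $f$ is $D_f^+W$. If $L$ is a Lipschitz constant of $W$ near $x$, then
\begin{equation}\label{eq:dini}
D_g^+W(x)\le D_f^+W(x)+L\,|g(x)-f(x)|.
\end{equation}

\section{Systems, Signals and Switching Words}\label{sec:class}

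Fix $n,m\ge2$ and $\cI=\{1,\dots,m\}$. A family $\cF=\{f_i\}_{i\in\cI}$ of vector fields on $\R^n$ defines the switched system
\begin{equation}\label{eq:sys}
\dot x(t)=f_{\sigma(t)}(x(t)),
\end{equation}
where $\sigma:\R_+\to\cI$ is piecewise constant and right continuous. Its solutions are denoted by $\Phi_\sigma(t,x)$, and the flow of $f_i$ by $\Phi_i(t,x)$. As in~\cite{DT}, $N_\sigma(s,t)$ is the number of switching instants in $[s,t)$, with $0$ counted as one of them, and
\[
\Sadw(\tau,N_0)=\{\sigma : N_\sigma(s,t)\le N_0+(t-s)/\tau\ \text{ for all }0\le s\le t\}.
\]

\begin{defn}[Space of Systems]
For $1\le r\le\infty$, let $\bX^r$ be the set of families of $C^r$ vector fields such that, for every $i$, the origin is a globally asymptotically stable equilibrium of $f_i$ and $Df_i(0)$ is Hurwitz. We give $\bX^r$ the Whitney $C^r$ topology.
\end{defn}

A basic neighborhood of $\cF$ is obtained by bounding the derivatives of $g_i-f_i$, up to a finite order not exceeding $r$, by a positive continuous function of $x$. The set $\bX^r$ is open among the $C^r$ families vanishing at the origin. To see this, use for each subsystem a quadratic Lyapunov function near $0$ and a smooth strict Lyapunov function elsewhere. Hence $\bX^r$ is a Baire space in which $\bX^\infty$ is dense~\cite[Chapter~2]{Hirsch}.

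\begin{defn}[Words and Cycles]
A \emph{word} is a sequence $w=((i_1,t_1),\dots,(i_k,t_k))$, $k\ge1$, of modes $i_l\in\cI$ and durations $t_l\ge0$. We set
\[
N(w)=k,\qquad T(w)=t_1+\dots+t_k,\qquad \Phi_w=\Phi_{i_k}(t_k,\cdot)\circ\dots\circ\Phi_{i_1}(t_1,\cdot),
\]
and call $T(w)/N(w)$ the \emph{mean} of $w$. The trajectory of $w$ from a point $x\ne0$ consists of $k$ compact \emph{arcs}. Given this starting point, the word is
\begin{itemize}
\item \emph{simple} if all durations are positive and any two arcs with the same mode are disjoint;
\item \emph{regular} if the derivative of $\Phi_w(x)$ with respect to the positive durations has rank $n$;
\item a \emph{cycle} if $\Phi_w(x)=x$.
\end{itemize}
\end{defn}

Regularity is the normal reachability of Sussmann~\cite{Sussmann}.

\begin{rem}\label{rem:words}
We shall use the following facts.
\begin{enumerate}
\item Repeating a word $w$ of mean at least $\tau$ gives a periodic signal in $\Sadw(\tau,N(w))$.
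\item A word that contains a regular word is regular. Let a regular word lead from $x$ to $y$, and let $x$, $y$ and the system be changed slightly (the system in $C^1$ near the trajectory). By the implicit function theorem, a small change of the durations gives a regular word between the new points. In particular, having a regular cycle of mean larger than $\tau$ is an open condition.
\item A \emph{null adjoint} along a trajectory is a nonzero solution of
\[
\dot p=-Df_{\sigma(t)}(x(t))^\top p\quad\text{ with }\quad\inp{p(t)}{f_{\sigma(t)}(x(t))}\equiv0 .
\]
For any solution $p$ of this differential equation, $\inp{p}{f_{i_l}}$ is constant on the $l$-th arc and equals $\inp{p(T(w))}{\partial_{t_l}\Phi_w(x)}$. So, when all durations are positive, the terminal values of null adjoints are exactly the nonzero vectors orthogonal to all $\partial_{t_l}\Phi_w(x)$.
\end{enumerate}
\end{rem}

\section{Stability under Average Dwell-Time: Background and First Results}\label{sec:review}

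\begin{defn}[Stability Notions]
For $\tau>0$, we consider three properties of system~\eqref{eq:sys}.
\begin{itemize}
\item[$(\mathrm L_\tau)$] There are $\alpha\ge0$ and functions $W_1,\dots,W_m$, locally Lipschitz on $\R^n\setminus\{0\}$ and bounded above and below by $\cK_\infty$ functions of $|x|$, such that
\begin{equation}\label{eq:HM}
D^+_{f_i}W_i\le-(1+\alpha)W_i,\qquad W_i\le e^{\alpha\tau}W_j\qquad\text{for all }i,j\in\cI .
\end{equation}
\item[$(\mathrm A_\tau)$] For every $N_0\in\N$ there is $\beta\in\mathcal{KL}$ such that $|\Phi_\sigma(t,x)|\le\beta(|x|,t)$ for all $\sigma\in\Sadw(\tau,N_0)$, $x\in\R^n$ and $t\ge0$.
\item[$(\mathrm P_\tau)$] The origin is globally asymptotically stable under each periodic signal obtained by repeating a word of mean larger than $\tau$.
\end{itemize}
\end{defn}

Property $(\mathrm L_\tau)$ is the Hespanha--Morse test, after raising the functions to a suitable common power. We recall its characterization.

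\begin{prop}[{\cite[Theorem 1]{DT}}]\label{prop:DT}
A system $\cF\in\bX^1$ satisfies $(\mathrm L_\tau)$ if and only if there are $\eta_1,\eta_2\in\cK_\infty$ and $\alpha\ge0$ such that, for all $\sigma$, $x$ and $t$,
\begin{equation}\label{eq:UGB}
|\Phi_\sigma(t,x)|\le\eta_1\big(e^{\alpha\tau N_\sigma(0,t)-(1+\alpha)t}\,\eta_2(|x|)\big).
\end{equation}
\end{prop}

Inequality~\eqref{eq:UGB} is called $\tau$-UGB in~\cite{DT}. Together with Remark~\ref{rem:words}, it gives
\[
(\mathrm L_\tau)\ \Longrightarrow\ (\mathrm A_\tau)\ \Longrightarrow\ (\mathrm P_\tau).
\]
Applied to the repetitions of a cycle, it also shows that
\begin{equation}\label{eq:cyclebound}
\text{under $(\mathrm L_\tau)$, every cycle has mean at most }\ \frac{\alpha\tau}{1+\alpha}<\tau .
\end{equation}
The first half of \cite[Conjecture 1]{DT}, which is the subject of this paper, states that $(\mathrm A_\tau)$ implies $(\mathrm L_\tau)$. We study it in the following class.

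\begin{defn}[Condition at Infinity]
The set $\bH^r_\tau\subset\bX^r$ consists of the systems for which~\eqref{eq:HM} holds \emph{outside some ball}, for some $\alpha\ge0$ and some positive, locally Lipschitz, radially unbounded functions $W_i$ defined there. The set $\bD^r$ of \emph{dissipative} systems consists of those for which one can take $\alpha=0$, that is, a common function.
\end{defn}

Every system of $\bX^r$ that satisfies $(\mathrm L_\tau)$ lies in $\bH^r_\tau$, and $\bD^r\subset\bH^r_\tau$ for every $\tau$.

\subsection{An alternative for linear systems}

For matrices $A_1,\dots,A_m$, let $M_w$ be the matrix of the linear map $\Phi_w$. The next proof uses the quasi-multiplicativity of irreducible matrix products, as in~\cite{Feng}.

\begin{lemma}\label{lem:linear}
Suppose that $A_1,\dots,A_m$ generate the algebra $\R^{n\times n}$. Then one of the following holds:
\begin{itemize}
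\item[(a)] for some word $w$ of mean larger than $\tau$, the spectral radius of $M_w$ exceeds $1$;
\item[(b)] there are $C>0$ and $\alpha\ge0$ such that $\|M_w\|\le Ce^{\alpha(\tau N(w)-T(w))}$ for all words $w$.
\end{itemize}
\end{lemma}

\begin{proof}
The span of the matrices $M_w$ is an algebra containing the $A_i$. So there is a finite set of words $u$ whose matrices span $\R^{n\times n}$. Put $d(w)=T(w)-\tau N(w)$. By compactness of the unit sphere, there is $c>0$ such that $|d(u)|\le c$ for these words and, for all matrices $X,Y$,
\[
\max_u\|XM_uY\|\ge e^{-c}\|X\|\|Y\|,\qquad \max_u|\operatorname{tr}(M_uX)|\ge e^{-c}\|X\| .
\]
Let $P(w)=(\ln\|M_w\|-c,\ d(w)-c)\in\R^2$. For any $w,w'$, a suitable concatenation $wuw'$ satisfies $P(wuw')\ge P(w)+P(w')$ in both coordinates.

Suppose that the convex hull of the points $P(w)$ meets the open positive quadrant. Then so does a combination with positive integer coefficients, and there are words for which both coordinates of $P(w)$ are arbitrarily large. Appending a suitable $u$ gives a word with $d>0$ whose matrix has trace larger than $n$ in modulus. This is (a).

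Otherwise, separation gives $a,b\ge0$, not both zero, with $a(\ln\|M_w\|-c)+b(d(w)-c)\le0$ for all $w$. Since $d$ is unbounded above, $a>0$, and (b) holds with $\alpha=b/a$.
\end{proof}

In case (b), following~\cite{DT}, define $v_i(x)$ as the supremum of $e^{\alpha(T(w)-\tau N(w))}|M_wx|$ over the words beginning with mode $i$. These are norms. Lengthening the first arc, or prefixing an arc of duration zero, shows that they satisfy
\begin{equation}\label{eq:norms}
D^+_{A_i}v_i\le-(\rho+\alpha)v_i,\qquad v_i\le e^{\alpha\tau}v_j
\end{equation}
with $\rho=0$. We call a family of matrices \emph{$\tau$-unstable} if (a) holds, and \emph{$\tau$-stable} if~\eqref{eq:norms} holds for some norms, some $\alpha\ge0$ and some $\rho>0$.

\begin{cor}\label{cor:linear}
The $\tau$-stable and the $\tau$-unstable families form two open sets whose union is dense in $(\R^{n\times n})^m$.
\end{cor}

\begin{proof}
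Openness follows from~\eqref{eq:dini} and from continuity of the spectral radius. The families that generate $\R^{n\times n}$ form a nonempty Zariski open set, since $m\ge2$. If such a family satisfies (b), then $\{A_i-\rho I\}$ is $\tau$-stable for every $\rho>0$.
\end{proof}

\subsection{$(\mathrm A_\tau)$ does not always imply $(\mathrm L_\tau)$}\label{sec:examples}

The two examples below explain the form of our main theorem. Both use
\[
A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad \lambda(t):=\ln\|e^{tA}\|=\ln\|e^{tA^\top}\|=\operatorname{arsinh}(2t)-t .
\]
The function $\lambda$ is strictly concave on $\R_+$, and $\lambda(1)>0>\lambda'(1)$.

\begin{example}[Exceptional systems exist]\label{ex:one}
Let $\varepsilon=-\lambda'(1)$ and $\tau=1+\lambda(1)/\varepsilon\approx5.2$. Take $A_1=A$, $A_2=A^\top$ and $A_3=-\varepsilon I$. By concavity, $\ln\|e^{tA_i}\|\le\varepsilon(\tau-t)$ for all $i$ and $t$, and for $t\ge2$ this holds with a fixed margin $c\in(0,\varepsilon]$. If $\sigma\in\Sadw(\tau,N_0)$, then among any $2N_0+1$ consecutive intervals between switches, one has length at least $2$. Hence
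\[
\ln\frac{|\Phi_\sigma(t,x)|}{|x|}\le\Big(\varepsilon\tau-\frac{c}{2N_0+1}\Big)N_\sigma(0,t)-\varepsilon t+c ,
\]
which gives $(\mathrm A_\tau)$. Now take $2k$ arcs of duration $1$ alternating between modes $1$ and $2$, followed by the arc $(3,2k(\tau-1))$. This word fixes the leading eigenvector of $e^{A^\top}e^{A}$, and its mean is $2k\tau/(2k+1)$. By~\eqref{eq:cyclebound}, $(\mathrm L_\tau)$ fails.

Finally, replace $A_ix$ by $A_ix-\psi(x)x$, where $\psi\ge0$ is smooth, vanishes near $0$ and equals $2$ outside a ball. This multiplies solutions by scalars in $(0,1]$ and keeps the cycles near the origin. We obtain a system in $\bD^\infty$ that satisfies $(\mathrm A_\tau)$ but not $(\mathrm L_\tau)$.
\end{example}

\begin{example}[A condition at infinity is needed]\label{ex:two}
Take $A_1=A$ and $A_2=A^\top$. Let $\tau$ be the positive zero of $\lambda$, and let $\alpha=-\lambda'(\tau)>0$. By concavity, the bound (b) of Lemma~\ref{lem:linear} holds. So the functions $U_i=\alpha^{-1}\ln v_i$ satisfy $D^+_{A_i}U_i\le-1$ and $U_i-U_j\le\tau$. Put $\psi(x)=e^{-|x|^2}$ and $f_i(x)=(1+2\psi(x))A_ix$. Every $\cG=\{g_i\}$ in a small neighborhood of $\cF$ has two properties: $D^+_{g_i}U_i\le-1-\psi$, by~\eqref{eq:dini}, and $k^{-1}g_i(kx)\to A_ix$ as $k\to\infty$, in $C^1$ on compact subsets of $\R^2\setminus\{0\}$.

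By the first property, $U=\min_iU_i$ satisfies $U(x(t))\le U(x(0))+\tau N_0-\int_0^t\psi(x(s))\,ds$ for $\sigma\in\Sadw(\tau,N_0)$. Solutions are therefore uniformly bounded, $\psi$ is bounded away from zero along them, and $(\mathrm A_\tau)$ follows.

For the linear system, $((1,\tau),(2,\tau))$ is a cycle at the leading eigenvector $x$ of $e^{\tau A^\top}e^{\tau A}$. It is regular, because $Ay$ and $A^\top y$ are independent at $y=e^{\tau A}x$. Indeed, $(A-A^\top)y$ is nonzero and orthogonal to $y$, while $\inp{y}{Ay}=\lambda'(\tau)|y|^2\ne0$. By the second property and Remark~\ref{rem:words}, $\cG$ has cycles with means tending to $\tau$. Thus $(\mathrm A_\tau)$ holds and $(\mathrm L_\tau)$ fails on a nonempty \emph{open} subset of $\bX^r$.
\end{example}

\section{A Closing Lemma for Average Dwell-Time}\label{sec:closing}

We first say what general position means here.

\begin{defn}[Nondegenerate Systems]
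A system $\cF\in\bX^\infty$ is \emph{nondegenerate} if the following hold in $\R^n\setminus\{0\}$.
\begin{itemize}
\item[(N1)] If $p$ is a null adjoint along an arc of mode $i$ and positive duration, and $j\ne i$, then $\inp{p}{f_j}$ does not vanish identically on this arc.
\item[(N2)] Along a simple word with $3n+1$ arcs, any two null adjoints are proportional.
\end{itemize}
\end{defn}

Condition (N2) is a counterpart, for trajectories with many switches, of the generic corank-one property of singular curves~\cite{BK,CJT}.

\begin{lemma}\label{lem:generic}
Nondegenerate systems are dense in $\bX^r$. If $\{f_i\}$ is nondegenerate, and $\phi>0$ is smooth and equal to $1$ outside a ball, then $\{\phi f_i\}$ is nondegenerate.
\end{lemma}

The proof is in Appendix~\ref{app:generic}. A \emph{path} is an infinite sequence $(x_k,i_k,t_k)_{k\ge1}$ with $x_k\ne0$ and $x_{k+1}=\Phi_{i_k}(t_k,x_k)$. It is \emph{simple} if all its initial words are simple. The space of paths carries the product topology and the left shift. The \emph{mean} of a shift-invariant probability measure $\mu$ on it is $\int t_1\,d\mu$.

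\begin{thm}\label{thm:closing}
Let $\cF$ be nondegenerate and $\tau>0$. Suppose that there is a cycle of mean larger than $\tau$, or an ergodic probability measure on simple paths with finite mean larger than $\tau$. Then there is a smooth vector field $h$, compactly supported in $\R^n\setminus\{0\}$, such that for every small $s>0$ the system $\cF^s=\{f_i+sh\}$ has a regular cycle of mean larger than $\tau$.
\end{thm}

In both cases we undo the effect of $h$ by inserting short arcs. Each insertion raises the number of arcs by at most two.

\begin{proof}[Proof in the case of a cycle]
Repeating the cycle $w$, we may assume that $T(w)>\tau(N(w)+4n)$. Let $x(t)$, $0\le t\le T=T(w)$, be its trajectory. Let $z_j(t)$ be the vector $f_j(x(t))$, transported to time $T$ by the variational equation, and put
\[
Y=\sum_{j\in\cI}\int_0^Tz_j(t)\,dt .
\]
Then $Y$ is interior to the convex cone generated by the vectors $z_j(t)$. Otherwise some $p\ne0$ satisfies $\inp{p}{z_j(t)}\le0\le\inp pY$ for all $j$ and $t$. All these products then vanish, contrary to (N1).

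Choose $n$ generators that form a basis, subtract a small multiple of their sum from $Y$, and apply Carath\'eodory's theorem to the difference. This gives $Y=\sum_{k=1}^qc_kz_{j_k}(a_k)$, where $q\le2n$, all $c_k>0$, and the vectors $z_{j_k}(a_k)$ span $\R^n$. Take $h=-\sum_jf_j$ near the cycle, and insert the arc $(j_k,s\xi_k)$ at time $a_k$ for each $k$. For the system $\cF^s$, the endpoint of the new word is a smooth function
\[
E(s,\xi)=x(0)+s\Big(\sum_k\xi_kz_{j_k}(a_k)-Y\Big)+O(s^2).
\]
The map $(E(s,\xi)-x(0))/s$ extends smoothly to $s=0$. It vanishes at $(0,c)$, where its derivative in $\xi$ is onto. The implicit function theorem gives, for all small $s>0$, a regular cycle with at most $N(w)+4n$ arcs and duration at least $T(w)$.
\end{proof}

In the second case the trajectory may cross the support of $h$ many times before it returns close enough to be closed. We show that, unless it can be closed without any perturbation, there is a point near which all crossings follow essentially one mode. This step is in the spirit of Mather's graph theorem~\cite{Mather}. Each crossing can then be repaired with $n$ insertions, and crossings are rare.

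\begin{proof}[Proof in the case of a measure]
Let $\mu$ be the measure and $\theta>\tau$ its mean. For a closed ball $B$, let $\varphi_B$ be the function on paths that equals $1+t_1$ if the first arc meets $B$, and $0$ otherwise. Fix a simple recurrent path that satisfies Birkhoff's theorem for $t_1$ and for all $\varphi_B$ with $B$ of rational center and radius. Let $x(t)$, $t\ge0$, be its trajectory. Its first $k$ arcs last $(\theta+o(1))k$, and each of its points is approached again at arbitrarily large times.

Suppose that a regular word leads from $x(0)$ to some point $x(b)$. Follow the trajectory from $x(b)$ to a late time $T$ at which $x(T)$ is close to $x(0)$, and return to $x(b)$ using Remark~\ref{rem:words}(2). This gives regular cycles with means tending to $\theta$, and we can take $h=0$. So we assume from now on that
\begin{equation}\label{eq:noreg}
\text{no regular word leads from $x(0)$ to a point of the trajectory.}
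\end{equation}

\emph{Step 1: a forbidden cone.} Relabel the modes so that arc number $3n+2$ has mode $1$. Consider the initial word that ends at an interior point of this arc. By~\eqref{eq:noreg} it has a null adjoint $p$, which extends along the whole arc. By (N2), $p$ is unique up to scaling. So the derivative of the endpoint with respect to the durations has range $p^\perp$, whichever interior point is chosen. By (N1), the zeros of $\inp p{f_j}$ on this arc are nowhere dense for $j\ne1$. Choose an interior point $x_*$ at which none of these functions vanishes.

Take coordinates $y=(y_1,y')\in\R\times\R^{n-1}$ centered at $x_*$ in which $f_1=e_1$. Until the end of the proof, points near $x_*$ are written in these coordinates. The adjoint $p$ is then constant, with $p_1=0$. Scale it so that $|p|=1$ and $\inp p{f_2(0)}<0$. Choose $\ell\in(0,1]$ and $0<c\le L$ such that the segment $[-4\ell,4\ell]e_1$ lies in our arc, and
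\[
|\inp p{f_j(y)}|\ge c,\qquad |f_j(y)|\le L\qquad\text{for }j\ne1,\ |y_1|\le4\ell,\ |y'|\le\ell .
\]
We claim that, for some $\delta_0\in(0,\ell]$, every point of
\[
\Gamma=\Big\{y:\ |y_1|\le2\ell,\ \ |y'|\le\delta_0,\ \ \inp py<-\frac c{2L}|y'|\Big\}
\]
is reached from $x(0)$ by a regular word. Take the initial word that ends at $-3\ell e_1$, and append the arc $(2,a)$, allowing for the moment $a$ of either sign. At $a=0$, the endpoint is a submersive function of all the durations, $a$ included. A smooth local right inverse gives durations that reach $(-3\ell,y')$ for small $y'$. The other durations move the endpoint in $p^\perp$ to first order, so
\[
a=\frac{\inp py}{\inp p{f_2(-3\ell e_1)}}+O(|y'|^2).
\]
This is positive on $\Gamma$ if $\delta_0$ is small. Appending $(1,y_1+3\ell)$ proves the claim.

By~\eqref{eq:noreg}, the trajectory never enters $\Gamma$. Moreover, $\inp p{f_j}\le-c$ in the box above for \emph{every} $j\ne1$. Otherwise $\inp p{f_j}\ge c$ there for some $j$, so a short backward arc of $f_j$ from $x_*$ ends in $\Gamma$. A regular word would then lead from $x(0)$ to $x_*$.

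\emph{Step 2: crossings follow mode $1$.} For small $\delta>0$, call $x([b,b+\ell])$ a \emph{crossing} if $x(b)$ lies in the coordinate ball $B_\delta=\{|y|\le\delta\}$. Let $u(t)$ be the time spent outside mode $1$ during $[b,b+t]$, where $0\le t\le\ell$. As long as $u(t)\le4\delta/c$, the point $y=x(b+t)$ satisfies
\[
|y-te_1|\le\delta+(L+1)u(t),\qquad |y'|\le\delta+Lu(t),\qquad \inp py\le\delta-cu(t).
\]
For small $\delta$ this gives $|y_1|\le2\ell$ and $|y'|\le\delta_0$. Since $y\notin\Gamma$, we get $\delta-cu(t)\ge-\frac c{2L}(\delta+Lu(t))$, and so $u(t)\le3\delta/c$. By continuity,
\begin{equation}\label{eq:short}
u(\ell)\le3\delta/c\qquad\text{for every crossing.}
\end{equation}

\emph{Step 3: repairing a crossing.} By (N1), $e_1$ and the vectors $f_2(ae_1)$, $\ell/2<a<\ell$, span $\R^n$. Choose distinct times $a_1,\dots,a_n\in(\ell/2,\ell)$ and modes $j_k\in\{1,2\}$ such that the matrix $V$ with columns $f_{j_k}(a_ke_1)$ is invertible. Let $\mathbf 1=(1,\dots,1)^\top$. Let $\chi$ be smooth, with values in $[0,1]$, and positive exactly in the interior of $B_\delta$. Define
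\[
h=-\chi\,V\mathbf 1,\qquad 0<s\le\delta/2 .
\]
Given a crossing, insert the arcs $(j_k,\xi_k)$ into its signal at the times $a_k$, where $\xi\in[0,\delta]^n$. Let $E(\xi)$ be the endpoint of the resulting solution of $\cF^s$ from $x(b)$. In the rest of this step, the constants in $O(\delta)$ do not depend on $\delta$, $s$, $\xi$ or the crossing.

By~\eqref{eq:short}, this solution is within $O(\delta)$ of $te_1$ at time $t$. In particular, it is outside $B_\delta$ from time $\ell/2$ on. We have $Df_1=0$, and the other modes act for a time $O(\delta)$. So the variational equation of $\cF$ has transition matrices $I+O(\delta)$ for all the signals under consideration. Consequently,
\begin{equation}\label{eq:DE}
DE(\xi)=V+O(\delta).
\end{equation}
Let $\tilde x(t)$ be the solution for $\xi=0$. Let $\Psi_t$ be the solution map of $\cF$ from time $t$ to time $\ell$ under the signal of the crossing. Then $\frac d{dt}\Psi_t(\tilde x(t))=sD\Psi_t(\tilde x(t))\,h(\tilde x(t))$ between switches. Integrating, we obtain
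\begin{equation}\label{eq:error}
x(b+\ell)-E(0)=\gamma\,\big(V\mathbf 1+O(\delta)\big),\qquad \gamma:=s\int_0^\ell\chi(\tilde x(t))\,dt\in[0,\delta/2].
\end{equation}
The error here is relative to $\gamma$, so crossings that only graze $B_\delta$ cause no difficulty.

Take $\delta$ so small that the terms $O(\delta)$ in~\eqref{eq:DE} and~\eqref{eq:error}, multiplied by $V^{-1}$, are at most $1/10$ in the maximum norm $|\cdot|_\infty$ and its induced matrix norm. On the cube $|\xi-\gamma\mathbf 1|_\infty\le\gamma/2$, the map
\[
\xi\longmapsto\xi+V^{-1}\big(x(b+\ell)-E(\xi)\big)
\]
is a contraction, and its values are within $\gamma/10+3\gamma/20<\gamma/2$ of $\gamma\mathbf 1$ when $\gamma>0$. It therefore has a fixed point; if $\gamma=0$, take $\xi=0$. Thus, with $n$ insertions, $\cF^s$ leads from $x(b)$ \emph{exactly} to $x(b+\ell)$. If $\gamma>0$, all $\xi_k$ are positive and the repaired word is regular by~\eqref{eq:DE}.

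\emph{Step 4: closing and counting.} At most $m$ arcs of a simple path contain $x_*$. By Poincar\'e's recurrence theorem, the event that the first arc contains $x_*$ has $\mu$-measure zero. By dominated convergence, there is a rational ball $B$ with $x_*$ in its interior such that
\[
\nu:=\frac1\ell\int\varphi_B\,d\mu\qquad\text{satisfies}\qquad\theta>\tau(1+2n\nu).
\]
Fix $\delta$ small enough for Steps 2 and 3, and so that $B_\delta\subset B$ and all crossings stay in $\{y_1>-\ell/2\}$. This fixes $h$. Fix any small $s\in(0,\delta/2]$.

Let $b_1$ be the time at which arc number $3n+2$ passes through $-\delta e_1$. Let $b_{l+1}$ be the first time $t\ge b_l+\ell$ with $x(t)\in B_\delta$. An arc of duration $t$ contains at most $(1+t)/\ell$ of the times $b_l$, and none if it misses $B$. So at most $(\nu+o(1))k$ of these times fall within the first $k$ arcs.

Choose a late time $T$, say in arc number $k$, at which $x(T)$ is very close to $-\ell e_1$. No crossing is in progress at time $T$. Repair all the crossings that start at the times $b_l<T$. Between them the trajectory is outside $B_\delta$, so it is a solution of $\cF^s$. We obtain a word that leads $\cF^s$ from $x(b_1)$ to $x(T)$. Append the arc $(1,\ell-\delta)$. Since $h=0$ on the segment $[-\ell,-\delta]e_1$, the new endpoint is as close to $x(b_1)=-\delta e_1$ as we wish.

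In the first crossing, $\tilde x$ starts from $-\delta e_1$ with velocity $e_1$ and enters the interior of $B_\delta$. So $\gamma>0$, and the repaired word is regular. This word does not depend on $T$, and by Remark~\ref{rem:words}(2) we can adjust it to start at the new endpoint. The result is a regular cycle of $\cF^s$ with duration at least $(\theta-o(1))k$ and at most $(1+2n\nu+o(1))k$ arcs. Its mean exceeds $\tau$ when $k$ is large.
\end{proof}

\section{Generic Converse Lyapunov Result}\label{sec:main}

Fix $\tau>0$. We now show that, once the origin and infinity are under control, the only obstructions to $(\mathrm L_\tau)$ are cycles and invariant measures of mean at least $\tau$.

\begin{defn}[End Data]
\emph{End data} consist of a shell $K=\{\varrho_0\le|x|\le\varrho_1\}$ with $0<\varrho_0<\varrho_1$, numbers $\eta>0$ and $\theta_0\in[0,\tau)$, and locally Lipschitz functions $U_1,\dots,U_m$ on $\{0<|x|\le\varrho_0\}\cup\{|x|\ge\varrho_1\}$. These functions are required to tend to $-\infty$ at the origin and to $+\infty$ at infinity, and to satisfy $U_i-U_j\le\theta_0$. A system $\cG\in\bX^1$ \emph{fits} the data if $D^+_{g_i}U_i\le-(1+\eta)$ outside $K\cup\{0\}$ for all $i$.
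\end{defn}

\begin{lemma}\label{lem:ends}
The sets $\bH^r_\tau$ and $\bD^r$ are open in $\bX^r$. If $\cF\in\bH^r_\tau$ and $\{Df_i(0)\}$ is $\tau$-stable, then all systems in a neighborhood of $\cF$ fit the same end data.
\end{lemma}

\begin{proof}
Near infinity, put $U_i=(\alpha+\frac12)^{-1}\ln W_i$. Then
\[
D^+_{f_i}U_i\le-\frac{\alpha+1}{\alpha+1/2}<-1,\qquad U_i-U_j\le\frac{\alpha\tau}{\alpha+1/2}=:\theta_0<\tau .
\]
By~\eqref{eq:dini}, there is $\eta>0$ such that $D^+_{g_i}U_i\le-(1+\eta)$ outside a fixed ball for all $\cG$ near $\cF$. The functions $e^{(1+\alpha')U_i}$, where $(1+\alpha')\theta_0=\alpha'\tau$, then satisfy~\eqref{eq:HM} there for $\cG$, with $\alpha'$ in place of $\alpha$. As $\alpha'=0$ when $\alpha=0$, both sets are open.

Near the origin, put $U_i=(\alpha+\rho/2)^{-1}\ln v_i$, where $\alpha$, $\rho$ and $v_i$ now come from~\eqref{eq:norms}. The same computation applies to the linearization. The local Lipschitz constant of $U_i$ is $O(1/|x|)$. Given $\varepsilon>0$, we have $|g_i(x)-Df_i(0)x|\le\varepsilon|x|$ on a small ball for all $\cG$ near $\cF$, so~\eqref{eq:dini} applies again. We keep the larger of the two values of $\theta_0$ and the smaller of the two values of $\eta$.
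\end{proof}

Fix end data and a system $\cF$ that fits them. In the next two statements, a \emph{neighbor} of $\cF$ is a system $\cG$ that fits the data and is uniformly close enough to $\cF$ on a large enough ball. Extend $\min_iU_i$ to a continuous function $U$ on $\R^n\setminus\{0\}$. Using the flows of $\cG$, define
\[
J_\cG(x,w)=U(\Phi_w(x))-U(x)+T(w).
\]
This quantity is the sum of its values on the arcs of $w$.

\begin{lemma}\label{lem:arcs}
There are $C>0$ and a compact set $Q\subset\R^n\setminus\{0\}$ such that, for every neighbor $\cG$ and every arc,
\[
J_\cG(x,(i,t))\le C-\eta t,\qquad\text{and}\qquad J_\cG(x,(i,t))\le\theta_0\ \text{ if }x\notin Q .
\]
\end{lemma}

\begin{proof}
Consider an arc from $x$ to $x'$ that avoids $K$, except possibly at its endpoints. Then
\begin{equation}\label{eq:endarc}
U(x')\le U_i(x')\le U_i(x)-(1+\eta)t\le U(x)+\theta_0-(1+\eta)t,
\end{equation}
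so $J_\cG\le\theta_0-\eta t$. Since $U\to-\infty$ at the origin, there is $\varrho_2\in(0,\varrho_0)$ such that no arc starting in $\{|x|\le\varrho_2\}$ reaches $K$. By global asymptotic stability, there is $t_K$ such that $|\Phi_i(t_K,x)|<\varrho_2$ for all $x\in K$ and all $i$. This remains true for neighbors. So the first and last visits of an arc to $K$ are at most $t_K$ apart. Cutting the arc at these two visits gives the first bound, with $C=2\theta_0+\max_KU-\min_KU+(1+\eta)t_K$.

For the second bound, it remains to consider arcs that start far from the origin and meet $K$. If $t\ge C/\eta$, then $J_\cG\le0$ by the first bound. Otherwise,~\eqref{eq:endarc}, applied after the last visit to $K$, gives $J_\cG\le\max_KU+\theta_0-U(x)+C/\eta$. This is negative for large $|x|$.
\end{proof}

Let $S_k(\cG)$ be the supremum of $J_\cG(x,w)$ over all $x\ne0$ and all words with $k$ arcs. This sequence is subadditive, and $0\le S_k(\cG)\le Ck$. Hence we may define
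\[
\theta(\cG)=\lim_{k\to\infty}S_k(\cG)/k=\inf_{k\ge1}S_k(\cG)/k .
\]
The second part of the next proposition uses maximizing measures, as in ergodic optimization~\cite{Jenkinson}.

\begin{prop}\label{prop:alternative}
\begin{enumerate}
\item If $\theta(\cF)<\tau$, then every neighbor of $\cF$ satisfies $(\mathrm L_\tau)$.
\item If $\theta(\cF)\ge\tau$, then $\cF$ has a cycle of mean at least $\tau$, or an ergodic probability measure on simple paths with finite mean at least $\tau$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Item 1.} Choose $\theta_1$ with $\max\{\theta_0,\theta(\cF)\}<\theta_1<\tau$, and $C_1\ge0$ with $S_l(\cF)\le C_1+\theta_1l$ for all $l$. Fix $k$ such that $C_1+1+\theta_1k<\tau k$. Consider a word with $k$ arcs and $J_\cG(x,w)\ge0$. By Lemma~\ref{lem:arcs}, $T(w)\le Ck/\eta$. Each arc before the first one that starts in $Q$ contributes at most $\theta_0$. The remaining part, if any, ranges over a fixed compact set of initial points and words. On this set $J_\cG\le J_\cF+1$ if $\cG$ is close enough to $\cF$. Hence $S_k(\cG)\le C_1+1+\theta_1k$, and so $\theta(\cG)<\tau$.

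It follows that $J_\cG(x,w)\le C_2+\theta_2N(w)$ for all $x$ and $w$, with $C_2\ge0$ and $0\le\theta_2<\tau$. Choose $\alpha\ge0$ with $(1+\alpha)\theta_2=\alpha\tau$. The function $W=e^{(1+\alpha)U}$, with $W(0)=0$, is continuous, positive definite and radially unbounded. The solutions of $\cG$ satisfy
\[
W(\Phi_\sigma(t,x))\le e^{(1+\alpha)C_2}\,e^{\alpha\tau N_\sigma(0,t)-(1+\alpha)t}\,W(x).
\]
This gives~\eqref{eq:UGB}, and Proposition~\ref{prop:DT} gives $(\mathrm L_\tau)$.

\emph{Item 2.} Write $\theta=\theta(\cF)$, $S_k=S_k(\cF)$ and $J=J_\cF$. Let $M=(\R^n\setminus\{0\})\cup\{*\}$ be the one-point compactification, and let $Z=M\times\cI\times\R_+$. Define $\jmath(x,i,t)=J(x,(i,t))$ for $x\ne*$, and $\jmath(*,i,t)=\theta_0$. By Lemma~\ref{lem:arcs}, $\jmath$ is upper semicontinuous and bounded above on $Z$. We regard it as a function of the first coordinate of $Z^\N$.

For each $k$, choose a point and a word with $k$ arcs such that $J\ge\theta k-1$. The word has duration at most $(Ck+1)/\eta$. Extend it to a path by arcs of duration zero, and let $\mu_k$ be the uniform measure on this path and its first $k-1$ shifts. Then $\int t_l\,d\mu_k\le(C+1)/\eta$ for all $l$ and $k$, so the sequence $(\mu_k)$ is tight. Any limit $\mu$ is shift-invariant, with $\int t_1\,d\mu<\infty$ and $\int\jmath\,d\mu\ge\theta$. It is carried by the closed set of sequences such that $x_{l+1}=\Phi_{i_l}(t_l,x_l)$ whenever $x_l\ne*$. Passing to an ergodic component with the same properties, we may assume that $\mu$ is ergodic.

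On this closed set, $x_1\ne*$ implies $x_2\ne*$. So the event $\{x_1\ne*\}$ has measure $0$ or $1$. Measure $0$ would give $\int\jmath\,d\mu=\theta_0<\theta$. Hence $\mu$ is carried by paths. Birkhoff's theorem and the definition of $\theta$ now give $\int\jmath\,d\mu=\theta$. On the first $k$ arcs, $J$ and the duration differ by $U(x_{k+1})-U(x_1)$. By recurrence, this difference is almost surely bounded along a subsequence. So $\mu$ has mean $\theta$.

Suppose that every cycle has mean less than $\tau$. We show that almost every path is simple. An arc of duration zero is a cycle, and it can be deleted. If arcs number $k<k'$ have the same mode and a common point, exchange their continuations at that point. This splits off a cycle with $k'-k$ arcs, and leaves a word with the same endpoints and $k'-k$ fewer arcs. In both cases the removed cycle has $T<\theta N$, so its removal strictly increases $J-\theta N$.

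If non-simple paths have positive measure, there are $L\in\N$ and $\varepsilon>0$ such that the following closed set of paths has positive measure: some removal within the first $L$ arcs increases $J-\theta N$ by at least $\varepsilon$. By Birkhoff's theorem, for some $c>0$ and all large $k$, the first $k$ arcs of a typical path contain at least $ck$ disjoint blocks of this kind. Performing these removals gives a word with $k'\le k$ arcs and $J-\theta k'\ge c\varepsilon k-o(k)$. This contradicts $\max_{k'\le k}(S_{k'}-\theta k')=o(k)$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $n,m\ge2$, $1\le r\le\infty$ and $\tau>0$. There is an open and dense subset of $\bH^r_\tau$ on which
\[
(\mathrm L_\tau)\iff(\mathrm A_\tau)\iff(\mathrm P_\tau).
\]
More precisely, each system in this subset satisfies $(\mathrm L_\tau)$, or has a $\tau$-unstable linearization at the origin, or has a regular cycle of mean larger than $\tau$.
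\end{thm}

\begin{proof}
Let $\mathbb L$ be the interior of the set of systems satisfying $(\mathrm L_\tau)$. Let $\mathbb U$ be the set of systems with a $\tau$-unstable linearization or a regular cycle of mean larger than $\tau$. This set is open by Corollary~\ref{cor:linear} and Remark~\ref{rem:words}. Property $(\mathrm P_\tau)$ fails on $\mathbb U$: in the first case the origin is an unstable fixed point of a period map, and in the second there is a nonzero periodic solution. So all three properties hold on $\mathbb L$ and fail on $\mathbb U$. It remains to show that $\mathbb L\cup\mathbb U$ meets every nonempty open set $\bV\subset\bH^r_\tau$.

We can perturb the linearization by adding small linear fields, cut off outside a ball. By Corollary~\ref{cor:linear}, $\bV$ thus contains a system whose linearization is $\tau$-unstable or $\tau$-stable. In the first case we are done. In the second, Lemma~\ref{lem:ends} allows us to shrink $\bV$ so that all its members fit the same end data.

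By Lemma~\ref{lem:generic}, $\bV$ contains a nondegenerate system $\cF$. If $\theta(\cF)<\tau$, then $\cF\in\mathbb L$ by Proposition~\ref{prop:alternative}. Otherwise the same proposition gives a cycle, or an ergodic measure on simple paths, of finite mean at least $\tau$. Multiply all $f_i$ by $1-\varepsilon\chi$, where $\chi$ is a smooth cutoff function with values in $[0,1]$, equal to $1$ on a large ball. For small $\varepsilon>0$ the new system is in $\bV$, and it is nondegenerate. It has the same arcs. Their durations are multiplied by factors in $[1,(1-\varepsilon)^{-1}]$, and the factor exceeds $1$ for arcs inside the ball. If the ball is large enough, the cycle or the measure therefore becomes one of finite mean strictly larger than $\tau$. Theorem~\ref{thm:closing} now gives a system in $\bV\cap\mathbb U$.
\end{proof}

\begin{rem}
By Example~\ref{ex:one}, the equivalence can fail at some points of $\bH^r_\tau$, and even of $\bD^r$. By Example~\ref{ex:two}, the theorem becomes false in general if $\bH^r_\tau$ is replaced by $\bX^r$.
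\end{rem}

\section{Bounded Nonlinearities Case}\label{sec:bounded}

When the subsystems are linear up to bounded terms, as happens with smooth saturations, the condition at infinity can be deduced from Corollary~\ref{cor:linear}. For $1\le r<\infty$, let $\bY^r$ be the set of systems in $\bX^r$ of the form
\[
f_i(x)=B_ix+q_i(x),
\]
where $B_i$ is Hurwitz and $q_i$ is bounded together with its derivatives up to order $r$. We use the norm $\sum_i(\|B_i\|+\|q_i\|_{C^r})$. The set $\bY^r$ is open in the Banach space of all families $\{B_ix+q_i\}$ of finite norm that vanish at $0$. Indeed, quadratic Lyapunov functions persist near $0$ and near infinity, and a strict Lyapunov function persists on the compact set in between.

\begin{thm}\label{thm:bounded}
Let $n,m\ge2$, $1\le r<\infty$ and $\tau>0$. The properties $(\mathrm L_\tau)$, $(\mathrm A_\tau)$ and $(\mathrm P_\tau)$ are equivalent on an open and dense subset of $\bY^r$.
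\end{thm}

\begin{proof}
Define $\mathbb L$ and $\mathbb U$ as before, now in the norm topology, and add to $\mathbb U$ the open set where $\{B_i\}$ is $\tau$-unstable. Property $(\mathrm P_\tau)$ fails there too. Indeed, some period map has the form $\Phi_w(x)=M_wx+O(1)$, where $M_w$ has an eigenvalue $\kappa$ with $|\kappa|>1$. A corresponding left eigenvector $\zeta$ satisfies $|\zeta\Phi_w(x)|\ge|\kappa|\,|\zeta x|-O(1)$, so there are unbounded solutions.

Let $\bV\subset\bY^r$ be nonempty, open and disjoint from $\mathbb U$. Applying Corollary~\ref{cor:linear} twice, we find a member of $\bV$ for which both $\{B_i\}$ and $\{Df_i(0)\}$ are $\tau$-stable. Given $\varepsilon>0$, all nearby systems satisfy $|g_i(x)-B_ix|\le\varepsilon|x|$ outside a fixed ball. The construction used near the origin in Lemma~\ref{lem:ends} therefore works at both ends. After shrinking $\bV$, all its members fit the same end data. The set $\bV$ contains a Whitney neighborhood of each of its points, and Proposition~\ref{prop:alternative}(1) only requires closeness on a ball. So the last paragraph of the proof of Theorem~\ref{thm:main} applies, and it shows that $\bV$ meets $\mathbb L$.
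\end{proof}

Each of the three properties is preserved when $\tau$ increases. Let $\tau_{\mathrm L}(\cF)\ge\tau_{\mathrm A}(\cF)\ge\tau_{\mathrm P}(\cF)$ be the infima of the values of $\tau$ for which they hold. Thus $\tau_{\mathrm A}$ is the minimal average dwell-time, and $\tau_{\mathrm L}$ is the best bound that multiple Lyapunov functions can give.

\begin{cor}\label{cor:thresholds}
The equalities $\tau_{\mathrm L}=\tau_{\mathrm A}=\tau_{\mathrm P}$ hold on a residual subset of $\bD^r$, for $1\le r\le\infty$, and on a residual subset of $\bY^r$, for $1\le r<\infty$.
\end{cor}

\begin{proof}
The set $\bD^r$ is open in every $\bH^r_\tau$. Intersect the open and dense sets of Theorem~\ref{thm:main}, or those of Theorem~\ref{thm:bounded}, over all rational $\tau>0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

On open and dense subsets of $\bH^r_\tau$ and $\bY^r$, the Hespanha--Morse inequalities are necessary and sufficient for stability under average dwell-time $\tau$ with every chattering bound. When they have no solution, a single periodic signal shows that stability fails.

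Several questions are not settled here. We do not know whether the exceptional set is also negligible in a measure-theoretic sense, for instance among dissipative polynomial systems of a given degree. Our perturbations have compact support and leave that class. The proof also gives no bound on the length of the cycle, and hence none on the chattering bound at which instability appears. Finally, the second half of \cite[Conjecture 1]{DT} concerns exponential bounds with a prescribed decay rate, and our nonlinear results do not address it.

\appendix

\section{Density of Nondegenerate Systems}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
The adjoint equation of $\phi f_i$ is $\dot p=-\phi\,Df_i^\top p-\inp p{f_i}\nabla\phi$. So multiplication by $\phi$ only reparametrizes arcs and null adjoints. This proves the second assertion. For the first, it is enough to show that (N1) and (N2) hold on a residual subset of $\bX^\infty$.

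\emph{A general principle.} Call \emph{weak} the topology of $C^\infty$ convergence on compact sets. Let $\Theta(\cF,\zeta)\in\R^e$ be defined on a weakly open subset of $\bX^\infty\times\R^d$, where $e>d$. Suppose that $\Theta$ is smooth in $\zeta$ and along finite-dimensional spaces of perturbations with compact support in $\R^n\setminus\{0\}$, and that $\Theta$ and these derivatives are weakly continuous. Suppose also that, at each zero of $\Theta$, the derivative along some such space $\Pi$ is onto. We claim that the systems $\cF$ for which $\Theta(\cF,\cdot)$ has a zero form a meagre set in the Whitney topology.

The weak topology is second countable. So the zeros are covered by countably many products $\bV\times B$, with $\bV$ weakly open and $B$ a compact ball, on each of which the derivative along one fixed space $\Pi$ is onto. The set $\{\cF\in\bV:0\in\Theta(\cF,B)\}$ is closed in $\bV$. Fix $\cF\in\bV$. The pairs $(\pi,\zeta)\in\Pi\times B$ with $\pi$ small and $\Theta(\cF+\pi,\zeta)=0$ lie in a manifold of dimension $\dim\Pi+d-e<\dim\Pi$. Their projection to $\Pi$ has measure zero. Hence the set above has empty Whitney interior, so it is nowhere dense. This proves the claim.

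The two maps below have the required regularity, by smooth dependence of solutions on parameters.

\emph{Condition (N1).} Fix $i\ne j$. Let $\zeta=(x,p,a)$ with $x\ne0$, $p\ne0$ and $a>0$, so that $d=2n+1$. Let $x(t)=\Phi_i(t,x)$, and let $p(t)$ solve the adjoint equation with $p(0)=p$. Define
\[
\Theta=\big(\inp{p(ka)}{f_j(x(ka))}\big)_{k=1,\dots,2n+2}.
\]
The points $x(ka)$ are distinct, because $f_i$ has no nonzero equilibrium or periodic orbit. Changing $f_j$ near these points changes the components of $\Theta$ independently, and does not affect $x(\cdot)$ or $p(\cdot)$. So the principle applies. A failure of (N1) gives a zero of $\Theta$ for small $a$.

\emph{Condition (N2).} Fix modes $i_1,\dots,i_k$, where $k=3n+1$. Let $\zeta=(x,t_1,\dots,t_k,p,\bar p)$, where $x\ne0$, the word is simple from $x$, and $p,\bar p$ are linearly independent. These are weakly open conditions, and $d=3n+k<2k$. Let $x_l$ be the starting point of the $l$-th arc. Let $p_l,\bar p_l$ be the values there of the adjoint solutions with initial values $p,\bar p$. Define
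\[
\Theta=(\Theta_1,\dots,\Theta_k)\in\R^{2k},\qquad \Theta_l=\big(\inp{p_l}{f_{i_l}(x_l)},\ \inp{\bar p_l}{f_{i_l}(x_l)}\big).
\]
Since the word is simple, a small ball around $x_l$ misses all earlier arcs of mode $i_l$. A perturbation of $f_{i_l}$ supported in this ball does not change $\Theta_1,\dots,\Theta_{l-1}$, nor $x_l$, $p_l$, $\bar p_l$. It moves $\Theta_l$ in any prescribed direction, because $p_l$ and $\bar p_l$ are independent. The derivative of $\Theta$ along these perturbations is thus block triangular with surjective diagonal blocks, so it is onto, and the principle applies. A failure of (N2) gives a zero of $\Theta$.

There are finitely many choices of modes in both cases, so (N1) and (N2) hold outside a meagre subset of $\bX^\infty$.
\end{proof}

\end{document}
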